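# A short convergence proof for recursive Laplace transform inversion under a logarithmic moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Walker (2017) inverts the Laplace transform of a probability distribution by a stochastic recursion whose weights are square summable but not summable. We give a short proof of almost sure weak convergence, based on one pointwise lemma and one telescoping sum. From a gamma starting distribution it covers every target with $\int|\log t|\,\mathrm dG^*(t)<\infty$. This is weaker than Walker's condition at the origin, but it is an extra restriction at infinity. Without it we prove that the weighted averages of the iterates converge, but not that the iterates themselves do. Walker's scalar fixed point theorem is proved with no extra assumption.

**Keywords** Predictive recursion · Relative entropy · Last iterate

## 1 Introduction

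Suppose a distribution $G^*$ on $(0,\infty)$ is known through its Laplace transform $F(x)=\int e^{-xt}\,\mathrm dG^*(t)$. For any distribution $G$ on $(0,\infty)$ put

$$p_G(x)=\int k(x|t)\,\mathrm dG(t),\qquad k(x|t)=te^{-xt}.$$

Then $p^*=p_{G^*}=-F'$ is a known density, from which we can draw an independent sample $(x_n)$. Walker (2017) proposed recovering $G^*$ by the recursion of Newton (2002),

$$\mathrm dG_n(t)=\left\{1-w_n+w_n\frac{k(x_n|t)}{p_{n-1}(x_n)}\right\}\mathrm dG_{n-1}(t),\tag{1}$$

where $p_n=p_{G_n}$ and the deterministic weights $w_n\in(0,1)$ satisfy

$$\sum_n w_n=\infty,\qquad \sum_n w_n^2<\infty.\tag{2}$$

That paper makes two convergence claims. Its Theorem 1 concerns a scalar fixed point iteration. We prove it in full, by a classical supermartingale argument.

The second and harder claim is that $G_n\to G^*$ weakly, almost surely. The argument given for it takes $G^*$ to have a density, $G_0$ to be gamma with shape above 1, and $\mathrm E\,x_1=\int t^{-1}\,\mathrm dG^*(t)$ to be finite. We prove this convergence under (2) and the conditions

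$$\operatorname{supp}G^*\subset\operatorname{supp}G_0,\tag{3}$$

$$\mathrm E\log\{x_1\,p_0(x_1)\}>-\infty.\tag{4}$$

No density, gamma start or finite mean is required. However, under Walker's hypotheses (4) is equivalent to $\int_1^\infty\log t\,\mathrm dG^*(t)<\infty$, which he does not assume. **For targets violating this condition we fall short of his claim.** For them we prove convergence outside a set of iterations of vanishing relative weight.

Section 2 reviews existing proofs, and Sect. 3 describes the new one. Section 4 checks the conditions in examples, and Sect. 5 gives the theorems and their proofs.

## 2 Current convergence proofs

The argument of Walker (2017) has three parts. The scalar proof is used to obtain a limit of $G_n(t)$ for each $t$. A completeness argument identifies the limit. Tightness is then sought by expanding $G_n$ as a mixture of $2^n$ gamma distributions.

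Two steps do not hold as written. The first part uses $(y_l-y_m)^2\le\sum_{n=m+1}^l(y_n-y_{n-1})^2$, which fails for two equal nonzero increments. The last part bounds $a(a-1)^{a-1}e^{1-a}/\Gamma(a)$ by 1, but this quantity grows like $\sqrt{a/(2\pi)}$. We use none of the three parts.

The closest complete proof we know is that of Tokdar et al. (2009). It expands two relative entropies, shows that the six resulting series converge, and finishes with a tightness argument. It assumes

$$\sup_{t_1,t_2,t_3}\int\left\{\frac{k(x|t_1)}{k(x|t_2)}\right\}^2k(x|t_3)\,\mathrm dx<\infty .$$

For the exponential kernel the integral is infinite once $2t_2\ge 2t_1+t_3$. Martin and Tokdar (2009) need a similar bound. Dixit and Martin (2021) weaken it, but take a compact parameter set and weights $w_n=a/(n+1)$ with $a<2/9$. None of these results covers (1) on $(0,\infty)$.

We borrow two ideas from online learning and optimization. First, (1) is the Soft-Bayes update of Orseau et al. (2017), who bound its cumulative loss without bounding likelihood ratios. Second, a cumulative bound can be turned into a bound on the last iterate by comparing with earlier iterates (Shamir and Zhang 2013). We use the moving reference point of Zamani and Glineur (2023), which Liu and Zhou (2023) extended to stochastic methods with Bregman divergences.

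## 3 New proof technique

It is convenient to rescale the kernel. Put

$$\kappa(x,t)=xt\,e^{-xt},\qquad q_G(x)=\int\kappa(x,t)\,\mathrm dG(t)=x\,p_G(x),$$

and write $q_n=q_{G_n}$ and $q^*=q_{G^*}$. The ratio in (1) equals $\kappa(x_n,t)/q_{n-1}(x_n)$. Since $0\le\kappa\le1$, and $G_n$ mixes $G_{n-1}$ with another distribution of weight $w_n$,

$$0<q_n\le1,\qquad |q_n-q_{n-1}|\le w_n.\tag{5}$$

We also write

$$\tau_n=w_1+\dots+w_n,\qquad Pf=\int f(x)\,p^*(x)\,\mathrm dx,\qquad K(Z,G)=\int\log\frac{\mathrm dZ}{\mathrm dG}\,\mathrm dZ .$$

The relative entropy $K$ is non-negative and convex in $Z$. Condition (4) reads $P\log q_0>-\infty$.

The target is the unique maximizer of $P\log q_G$. To show that $G_N$ nearly maximizes it, we move a reference distribution $Z_n$ from a point near $G^*$ to a point near $G_N$ by mixing in the iterates. Along the way we follow the single quantity

$$\frac{K(Z_n,G_n)}{s_n}-P\log(q_{Z_n}+c_n),$$

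where $s_n$ is essentially the remaining weight $\tau_N-\tau_n$.

The ingredient we add is the floor $c_n$, proportional to $1/s_n$. It lets us truncate every likelihood ratio at 2, and its growth pays for the truncation. The displayed quantity then decreases, apart from a martingale term and errors of order $w_n^2$.

## 4 Illustrations

### 4.1 The conditions

We can write $x_1=\xi/T$, with $\xi$ standard exponential and $T\sim G^*$ independent. So $\mathrm E|\log x_1|$ is finite exactly when $\int|\log t|\,\mathrm dG^*(t)$ is.

If $G_0$ is $\mathrm{Ga}(a,b)$, with any $a,b>0$, then (3) is automatic and $q_0(x)=ab^ax/(b+x)^{a+1}$. Hence (4) is equivalent to

$$\int|\log t|\,\mathrm dG^*(t)<\infty.\tag{6}$$

For an arbitrary $G_0$, choose $0<u<v$ with $G_0[u,v]>0$. Then $q_0(x)\ge G_0[u,v]\,ux\,e^{-vx}$, so (4) holds whenever $\mathrm E(x_1+|\log x_1|)<\infty$.

### 4.2 Examples

The first three examples cover the four targets in Walker (2017).

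*Example 1* Gamma targets and the uniform distribution on $(0,1)$ satisfy (6). The uniform has $\mathrm E\,x_1=\infty$, so it lies outside Walker's hypotheses.

*Example 2* For a positive stable target, $x_1$ is Weibull. Hence (3) and (4) hold for every $G_0$ of full support, including $G_0(t)=t/(1+t)$.

*Example 3* A point mass satisfies (6). A gamma start therefore converges weakly to it, with no knowledge of its location.

*Example 4* The density $1/(t\log^2t)$ on $(e,\infty)$ violates (6). With a gamma start, Theorem 3 below applies but Theorem 2 does not.

## 5 Convergence of (1)

Two elementary lemmas come first.

**Lemma 1** *Let $G$ and $Z$ be distributions on $(0,\infty)$, and let $x>0$, $c>0$ and $0<w\le\frac12$. Put $q=q_G(x)$, $z=q_Z(x)$ and*

$$R=\min\left\{\frac zq,\ \frac{2z}{z+c}\right\}\in[0,2].$$

*Then*

$$\int\log\left\{1-w+w\frac{\kappa(x,t)}q\right\}\mathrm dZ(t)\ \ge\ w(R-1)-w^2\left(1+\frac1c\right)\tag{7}$$

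*and*

$$\frac{z-q-c}{z+c}\le R-1.\tag{8}$$

*Proof* Let $v=\max\{q,(z+c)/2\}$, so that $R=z/v$ and $v^2\ge zc$. Replacing $q$ by $v$ can only lower the left side of (7). Apply the inequality $\log(1+y)\ge y-y^2$, valid for $y\ge-\frac12$, to $y=w(\kappa/v-1)$. We have $\int y\,\mathrm dZ=w(R-1)$, and $\kappa^2\le\kappa$ gives

$$\int y^2\,\mathrm dZ\le w^2(1+z/v^2)\le w^2(1+1/c).$$

This proves (7). Inequality (8) says that $(2z-q)/(z+c)\le R$. The left side is at most $2z/(z+c)$, and it is at most $z/q$ because $q(2z-q)\le z^2$. □

Let $\mathcal H$ be the set of distributions having a bounded density with respect to $G_0$. Since $\mathrm dG_n/\mathrm dG_{n-1}\ge1-w_n$, we have $K(Z,G_n)<\infty$ whenever $Z$ is a mixture of $G_0,\dots,G_n$ and a member of $\mathcal H$.

**Lemma 2** *Under (3) there are $H_i\in\mathcal H$ with $q_{H_i}\to q^*$ pointwise. If (4) also holds, then $P\log q^*$ is finite and $\sup_{H\in\mathcal H}P\log q_H\ge P\log q^*$.*

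*Proof* Approximate $G^*$ weakly by distributions on finite subsets of its support. By (3), each atom can be replaced by $G_0$ conditioned on a short open interval around it. This gives $H_i\in\mathcal H$ converging weakly to $G^*$, and so $q_{H_i}\to q^*$.

Under (4), $P\log q^*$ is finite because $0\ge\log q^*\ge\log q_0+1-q_0/q^*$ and $P(q_0/q^*)=1$. For $0<\lambda<1$, the mixture $H=(1-\lambda)H_i+\lambda G_0$ lies in $\mathcal H$ and satisfies $\lambda q_0\le q_H\le1$. By dominated convergence, as $i\to\infty$,

$$P\log q_H\to P\log\{(1-\lambda)q^*+\lambda q_0\}\ge\log(1-\lambda)+P\log q^*.$$

Now let $\lambda\to0$. □

Next is Walker's Theorem 1. The proof is the standard argument of Robbins and Siegmund (1971), and nothing later depends on it.

**Theorem 1** *Let $\eta:[0,1]\times(0,\infty)\to[0,1]$ be continuous, let $(x_n)$ be any i.i.d. positive sequence, and assume (2). Suppose $\bar\eta(y)=\mathrm E\,\eta(y,x_1)$ has a unique fixed point $y^*$. If $y_0\in[0,1]$ and $y_n=(1-w_n)y_{n-1}+w_n\eta(y_{n-1},x_n)$, then $y_n\to y^*$ almost surely.*

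*Proof* The function $h(y)=(y-y^*)\{y-\bar\eta(y)\}$ is continuous. It is positive for $y\ne y^*$ by the intermediate value theorem, since $\bar\eta(0)\ge0$ and $\bar\eta(1)\le1$. Expanding the square shows that

$$(y_n-y^*)^2+2\sum_{i\le n}w_ih(y_{i-1})+\sum_{i>n}w_i^2$$

is a non-negative supermartingale. So, almost surely, $\sum_i w_ih(y_{i-1})$ is finite and $|y_n-y^*|$ converges. A positive limit would keep $h(y_n)$ away from zero, contradicting $\sum_i w_i=\infty$. □

We now come to the main result.

**Theorem 2** *Under (2), (3) and (4), $G_n\to G^*$ weakly, almost surely. In particular this holds for every gamma start and every target satisfying (6).*

*Proof* Fix $H\in\mathcal H$ and $0<\epsilon\le\frac12$. Choose $m$ with $\sum_{n>m}w_n^2\le\epsilon^5$, so that $w_n\le\epsilon^2$ for $n>m$.

*Step 1: the telescoping sum.* Fix a horizon $N>m$. For $m\le n\le N$ put

$$s_n=\epsilon^2+\tau_N-\tau_n,\qquad c_n=\epsilon^3/s_n .$$

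For $m<n\le N$ put $a_n=w_n/s_n$, so that $s_{n-1}=(1+a_n)s_n$, and define

$$Z_m=H,\qquad Z_n=\frac{Z_{n-1}+a_nG_{n-1}}{1+a_n}.$$

Let $R_n(x)$ be the ratio $R$ of Lemma 1 for $G=G_{n-1}$, $Z=Z_n$ and $c=c_n$. The function $R_n$ is determined by $x_1,\dots,x_{n-1}$. Write

$$K_n=K(Z_n,G_n)/s_n,\qquad L_n=P\log(q_{Z_n}+c_n).$$

By convexity, $K(Z_n,G_{n-1})\le K(Z_{n-1},G_{n-1})/(1+a_n)$. Also

$$K(Z_n,G_n)=K(Z_n,G_{n-1})-\int\log\frac{\mathrm dG_n}{\mathrm dG_{n-1}}\,\mathrm dZ_n.$$

Apply (7) and divide by $s_n$. Since $(1+1/c_n)/s_n\le\epsilon^{-2}+\epsilon^{-3}\le2\epsilon^{-4}$, we obtain

$$K_n-K_{n-1}\le-a_n\{R_n(x_n)-1\}+2w_n^2/\epsilon^4.\tag{9}$$

Next, write $z=q_{Z_n}$ and $q=q_{n-1}$. Then $q_{Z_{n-1}}=z+a_n(z-q)$ and $c_{n-1}=c_n/(1+a_n)\le c_n(1-a_n+a_n^2)$. Using $\log u\le u-1$ and then (8),

$$\log\frac{q_{Z_{n-1}}+c_{n-1}}{z+c_n}\le a_n\frac{z-q-c_n}{z+c_n}+a_n^2\le a_n(R_n-1)+a_n^2 .$$

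Integrating against $p^*$ gives

$$L_{n-1}-L_n\le a_n(PR_n-1)+w_n^2/\epsilon^4.\tag{10}$$

Add (9) and (10) and sum over $m<n\le N$. As $K_N\ge0$ and $L_m\ge P\log q_H$,

$$L_N\ge P\log q_H-\frac{K(H,G_m)}{\tau_N-\tau_m}+M_N-3\epsilon,\tag{11}$$

where $M_N=\sum_{n=m+1}^Na_n\{R_n(x_n)-PR_n\}$.

*Step 2: the noise.* For fixed $N$, the terms of $M_N$ are martingale differences with variances at most $a_n^2$. Take the deterministic horizons

$$N_0=m,\qquad N_{j+1}=\min\{n:\tau_n\ge\tau_{N_j}+\epsilon^2\}.$$

For a given $n$, the $i$th horizon at or after $n$ gives $s_n\ge i\epsilon^2$. Hence

$$\sum_{j\ge1}\mathrm E\,M_{N_j}^2\le\sum_{n>m}w_n^2\sum_{i\ge1}(i\epsilon^2)^{-2}<\infty,$$

and so $M_{N_j}\to0$ almost surely.

*Step 3: from $Z_N$ to $G_n$.* Let $N=N_j\le n<N_{j+1}$, with $j$ so large that $s_m\ge\epsilon$. Let $l<N$ be the last index with $s_l\ge\epsilon$. Then $\tau_N-\tau_l<\epsilon$, and so $\tau_n-\tau_l\le2\epsilon$.

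Now $Z_N$ is a mixture of $Z_l$ and $G_l,\dots,G_{N-1}$, in which $Z_l$ has weight $s_N/s_l\le\epsilon$. Since $c_N=\epsilon$, (5) gives $q_{Z_N}+c_N\le q_n+4\epsilon$. Combine this with (11) and Step 2, and let $H$ run through a sequence approaching the supremum in Lemma 2. Almost surely, for every rational $\epsilon\in(0,\frac12]$,

$$\liminf_nP\log(q_n+4\epsilon)\ge P\log q^*-3\epsilon.\tag{12}$$

*Step 4: the limit.* Fix an outcome for which (12) holds. Following Kiefer and Wolfowitz (1956), view the $G_n$ as distributions on the compact space $[0,\infty]$. There $\kappa(x,\cdot)$ is continuous and vanishes at both ends.

Let $G$ be a subsequential weak limit, so that $q_n\to q_G$ pointwise along the subsequence. Bounded convergence in (12), followed by monotone convergence as $\epsilon\downarrow0$, gives $P\log q_G\ge P\log q^*$. With $u=q_G/q^*$, it follows that

$$0\le P\log u\le Pu-1=G\{(0,\infty)\}-1\le0 .$$

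Thus $G$ is concentrated on $(0,\infty)$ and $u=1$ almost everywhere. Integrating $p_G=p^*$ over $(x,\infty)$ shows that $G$ has Laplace transform $F$, so $G=G^*$. Every subsequential limit is therefore $G^*$. □

Without (4), the same lemmas with a fixed reference distribution give a weaker conclusion. The weighted average below was also considered by Tokdar et al. (2009).

**Theorem 3** *Assume only (2) and (3). Almost surely, for every weak neighbourhood $U$ of $G^*$,*

$$\frac1{\tau_N}\sum_{n\le N}w_n\mathbf 1(G_{n-1}\notin U)\to0 .$$

*Consequently $\tau_N^{-1}\sum_{n\le N}w_nG_{n-1}\to G^*$ weakly, almost surely.*

*Proof* For distributions $G$ on $[0,\infty]$ put $\Delta(G)=P\min(q^*/q_G,2)-1$, with $q^*/0=\infty$. This function is weakly continuous, by bounded convergence.

If $q_G\equiv0$ then $\Delta(G)=1$. Otherwise $u=q_G/q^*$ is positive, $Pu\le1$, and $\min(1/u,2)\ge2-u$ with equality only at $u=1$. So $\Delta\ge0$, with equality only at $G^*$. By compactness, $\Delta$ is bounded away from zero outside any neighbourhood of $G^*$. It therefore suffices to show that $\tau_N^{-1}\sum_{n\le N}w_n\Delta(G_{n-1})\to0$.

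Choose $m$ with $w_n\le\frac12$ for $n>m$, and take $H_i$ from Lemma 2. Let $R_n$ now be the ratio of Lemma 1 for $G=G_{n-1}$, $Z=H_i$ and $c=1/i$. Summing (7) gives

$$\sum_{n=m+1}^Nw_n\{R_n(x_n)-1\}\le K(H_i,G_m)+(1+i)\sum_nw_n^2 .$$

The martingale $\sum_n w_n\{R_n(x_n)-PR_n\}$ is bounded in $L_2$, so it converges. Hence the partial sums of $\sum_n w_n(PR_n-1)$ are almost surely bounded above.

Put $\rho_i=q_{H_i}/\max(q^*,\,q_{H_i}+1/i)\le1$. Then $R_n\ge\rho_i\min(q^*/q_{n-1},2)$, so $PR_n-1\ge\Delta(G_{n-1})-2P(1-\rho_i)$. Therefore, almost surely,

$$\limsup_N\frac1{\tau_N}\sum_{n\le N}w_n\Delta(G_{n-1})\le2P(1-\rho_i).$$

The right side tends to zero as $i\to\infty$, because $\rho_i\to1$ pointwise. □

## 6 Discussion

Theorem 2 comes from adding (9) and (10), whose first order terms cancel in conditional mean. It needs no gamma expansion, no study of the fixed points of (1), no moment bound on likelihood ratios and no separate tightness estimate. When $G^*$ is continuous, Pólya's theorem strengthens its conclusion to $\sup_t|G_n(t)-G^*(t)|\to0$.

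Condition (4) enters only through Lemma 2, where it makes the expected log likelihood finite and approachable from $\mathcal H$. Under Walker's hypotheses, the one remaining case is $\int_1^\infty\log t\,\mathrm dG^*(t)=\infty$. There Theorem 3 shows that $G^*$ is almost surely a limit point of $(G_n)$, and hence its only possible limit. We have neither proved nor disproved that the whole sequence converges in that case.
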